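# Learning every spike of a recurrent network from a low-dimensional error

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns a movement receives errors in a few observable variables, while the movement is generated by the spikes of many neurons. It has been unclear whether such an error, used by a local rule, can determine these spikes and the weights that produce them. Here, we prove that it can, for discrete-time integrate-and-fire networks that learn from the $d$-dimensional output of a reference network. If the unknown weights have rank at most $d$ and are aligned with the readout, fast error feedback makes the network emit exactly the reference spikes. The FOLLOW rule of Gilra and Gerstner then learns to emit them unaided. Its worst-case number of mistakes matches, up to a constant factor, that of the best learner that observes every neuron. With fluctuating input, all weights converge to the reference weights. With delayed proportional feedback, a large low-rate network that shares its noise with the reference makes at most about one wrong spike per time step. For arbitrary weights and at most $s$ simultaneous spikes, $2s+1$ feedback channels suffice for exact following and learning, and fewer do not suffice for following. Outside these cases, one unobserved direction can make learning cryptographically hard.

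## 1 Introduction

An animal that learns to predict a movement can check only a few variables, such as the angles and velocities of a limb. The prediction itself is generated by thousands of recurrently connected neurons, none of which is told when it should have fired. We asked how much of a spiking network can be taught by such an error, if each synapse uses only locally available signals.

When every neuron has its own target spike train, learning splits into one perceptron problem per neuron [Memmesheimer et al. 2014]. For hidden neurons, several rules work well in simulations [Brea et al. 2013; Nicola and Clopath 2017; Zenke and Ganguli 2018; Bellec et al. 2020], but they are not guaranteed to find a solution. A counting argument even suggests that hidden spikes cannot be recovered, since $d$ outputs leave $N-d$ directions of the activity of $N$ neurons free. Capone et al. [2021] made this argument. In their simulations, independent runs reached nearly the same spike pattern with feedback of rank $N$, but different patterns with rank $N-5$.

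A second line of work uses adaptive control theory [Narendra and Annaswamy 1989]. The output error is injected into the network and also drives plasticity [Bourdoukan and Denève 2015; Gilra and Gerstner 2017; Alemi et al. 2017; Saponati et al. 2026]. Rigorous guarantees exist for models built from smooth functions of an observed state [Boffi et al. 2022]. For spiking neurons, the stability argument for FOLLOW [Gilra and Gerstner 2017] passes from the agreement of $d$ outputs to the agreement of $N$ filtered spike trains, and treats this step as an approximation. The same paper contains a surprising simulation (its Fig. 5). When the reference was itself a network of 3000 spiking neurons, a two-dimensional error brought both weights and individual spike times close to those of the reference. Neither observation was proved.

Here, we show that agreement of the outputs can imply exact agreement of all spikes. The counting argument fails because the free directions contain no spike pattern that the learning network can produce. This gives convergence proofs for local learning that need no rate approximation and no assumed bound on the learned weights. We know of no earlier proof that a local rule learns the hidden spike trains of a recurrent network from a low-dimensional error.

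## 2 Results

We consider $N$ neurons in discrete time, written as a spike response model [Gerstner and Kistler 2002]. The voltage of neuron $i$, measured from threshold, and its spike are

$$V_{i,t}=h_{i,t}+\sum_j w_{ij}\zeta_{j,t}+I_{i,t},\qquad S_{i,t}=\mathbf 1[V_{i,t}\ge0].\tag{1}$$

The vector $\zeta_t$ contains the postsynaptic potentials evoked by recurrent spikes $S$ and command spikes $U$, and satisfies $|\zeta_t|\le R$. The matrix $W=(w_{ij})$ contains the plastic recurrent and feedforward weights and starts at zero. The term $I_{i,t}$ is error feedback. The term $h_{i,t}$ collects everything that is not learned, and may be $-\infty$ during refractoriness. Vector norms are Euclidean and matrix norms are Frobenius.

Both $h_t$ and $\zeta_t$ may be arbitrary fixed functions of the external input and the earlier spikes of the network. For example, leaky integrate-and-fire neurons with reset by subtraction have

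$$r_{t+1}=\alpha r_t+\chi\,(S_t,U_t),\qquad \zeta_{t+1}=\alpha\zeta_t+\chi r_{t+1},\tag{2}$$

and $h_{i,t}=b_i-\sum_{\ell\ge1}\alpha^\ell S_{i,t-\ell}$, where $\chi=1-\alpha\approx\Delta t/\tau$. Adaptation can be added to $h$, as can fixed recurrent connections of any rank and strength.

We start from four assumptions.

First, the reference is a network of the same neurons, with the same external input and initial history, unknown weights $W^*$, and no feedback. Its variables carry an asterisk. Its voltages are never exactly at threshold, so the *margin* $\gamma_t=\min_i|V^*_{i,t}|$ is positive.

Second, feedback and readout are aligned. Neuron $i$ has an encoder $e_i\in\mathbb R^d$ with $|e_i|\le1$, and receives $I_i=e_i\cdot c$ for a feedback signal $c\in\mathbb R^d$. The only information about the reference is the output error

$$\epsilon_t=\sum_i a_ie_i\,(S^*_{i,t}-S_{i,t}),\qquad a_i>0.\tag{3}$$

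An exponential filter on the output makes no difference, since it can be undone. Alignment takes the place of the auto-encoder assumption of FOLLOW.

Third, $W^*=E\Theta^*$ for some matrix $\Theta^*$, where $E$ has rows $e_i$. Any weights learned by FOLLOW from zero have this form. We put $B=R\|\Theta^*\|$.

Fourth, the feedback loop settles within one time step. It starts from $c=0$. The neurons propose spikes according to (1), and these reach the readout only. If the error is nonzero, we call the step *assisted*, and the loop integrates the error in rounds $n=1,2,\dots$:

$$c\leftarrow c+\lambda_m\,n^{-2/3}\,\epsilon/|\epsilon|.\tag{4}$$

Here $m$ numbers the assisted steps, and $\lambda_m=\lambda m^{-2/3}$ for some $\lambda>0$ unless stated otherwise. The proposals are updated after each round. Once the error is zero, they are emitted.

With $c_t$ the final feedback signal and $I_{i,t}=e_i\cdot c_t$, the weights change by

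$$\Delta w_{ij}=\eta\,I_{i,t}\,\zeta_{j,t},\qquad 0<\eta\le 1/(2R^2).\tag{5}$$

This is the FOLLOW rule without its additional error filter. The learning rate can be arbitrarily small.

### FOLLOW learns all spikes and weights of the reference

Let $A_T$ be the number of assisted steps up to time $T$. Let $C_T(\gamma)$ be the number of steps up to $T$ with $\gamma_t<\gamma$, and put $\Lambda=\|\Theta^*\|^2/\eta+16\lambda^2$.

**Theorem 1.** *For every reference and input satisfying the four assumptions:*

**(a)** *The loop always stops, and $S_{i,t}=S^*_{i,t}$ for all $i$ and $t$. A step is assisted exactly when the unaided network would get at least one neuron wrong.*

**(b)** *The weights stay bounded, $\sum_t|c_t|^2\le2\Lambda$, and for all $T$ and $\gamma>0$,*

$$A_T\le 2C_T(\gamma)+\big(\Lambda/(\lambda\gamma)\big)^3.$$

**(c)** *If $\gamma_t\ge\gamma$ for all $t$, then the choices $\lambda_m\equiv\gamma/4$ and $\eta=1/(2R^2)$ give*

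$$A_\infty\le 8B^2/\gamma^2.$$

*Any algorithm, even one that is shown all reference spikes after each step, makes at least $\frac12\lfloor B^2/\gamma^2\rfloor$ wrong predictions in expectation on some reference obeying the same bounds $B$ and $\gamma$.*

**(d)** *Let $\zeta$ be given by (2). Let $h_{i,t}$ be a bounded function of the past plus an independent Gaussian background input $\xi_{i,t}$, of any fixed positive variance and common to both networks. Given the past, let the command neurons fire independently of each other and of $\xi_t$, with probabilities bounded away from $0$ and $1$. Then $W_t\to W^*$ almost surely.*

The theorem allows a scalar error and any number of simultaneous spikes. The bound in (c) depends on the size and dynamics of the network only through $B$ and the margin. Part (d) needs no excitation hypothesis on the recurrent activity.

The theorem also controls open-loop prediction. Suppose that feedback and plasticity are switched off for $H$ steps. The network then reproduces every reference spike, unless one of these steps would have been assisted. Hence at most $HA_{T+H}$ of the first $T$ starting times give a forecast with a wrong spike. If the reference voltages have densities bounded by $K$, then $\mathbb E\,C_T(\gamma)\le2KN\gamma T$. Taking $\gamma=T^{-1/4}$ shows that the expected fraction of imperfect forecasts is $O(T^{-1/4})$.

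### Learning does not require a fast feedback loop

The fourth assumption lets a neuron withdraw a proposed spike. We next remove it in two ways. In the first, learning is divided into trials of arbitrary lengths, with arbitrary commands. Both networks start each trial in the same state, and no feedback is injected. At the first nonzero error of a trial, rule (5) is applied once, with $e_i\cdot\lambda_m\epsilon_t/|\epsilon_t|$ in place of $I_{i,t}$. Now $m$ numbers the trials with an error.

**Theorem 2.** *Under the first three assumptions, the bounds on $A_T$ in Theorem 1(b,c) hold for this scheme. Here $A_T$ counts those of the first $T$ trials that contain any wrong spike, and $C_T(\gamma)$ counts those that contain a margin below $\gamma$.*

The second scheme is closer to the original FOLLOW network. It runs continuously, the initial spike histories of the two networks may differ, and the error may be noisy. We take $a_i=1/N$ and add to (3) independent noise with mean zero and mean square at most $\sigma^2$. Feedback is proportional to the filtered error of earlier steps:

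$$\bar\epsilon_{t+1}=\alpha\bar\epsilon_t+\chi\epsilon_t,\qquad I_{i,t}=k\,e_i\cdot\bar\epsilon_t,\qquad \Delta w_{ij}=\eta\,(e_i\cdot\epsilon_t)\,\zeta_{j,t},\tag{6}$$

with $\bar\epsilon_1=0$ and $\zeta$ given by (2). Wrong spikes are now emitted and propagate through the recurrent connections.

For this scheme we use frozen escape noise. Neuron $i$ fires if $Z_{i,t}\le qf(V_{i,t})$, where the $Z_{i,t}$ are independent, uniform on $[0,1]$, and common to both networks. The function $f:\mathbb R\to(0,1)$ has a bounded, continuous, positive derivative, and $q$ is the maximal firing rate times $\Delta t$. We set $h_{i,t}=b_i-\varrho(\ell)$, where $\ell$ is the time since the neuron last fired. The afterpotential $\varrho$ is non-increasing, has values in $[0,1]$, and has finite sum $\rho$.

**Theorem 3.** *Let $W^*=E\Theta^*$, where the recurrent columns of $\Theta^*$ have norm at most $L/(qN)$, with $L>0$. Fix any command sequence for which the bias plus command drive of each reference neuron is bounded by $b$ in absolute value. Let the smallest eigenvalue of $E^\top E/N$ be at least $\varsigma>0$.*

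*There is a constant $c_0>0$, depending only on $f,b,L,\varsigma$, with the following property. If $\chi$, $q(1+\rho)$ and $q\eta R^2$ are at most $c_0$, and $k=3L/(2q\sqrt\chi)$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\#\{i:S_{i,t}\ne S^*_{i,t}\}\ \le\ 1+N\sigma+Ne^{-Nq/6}.$$

The three smallness conditions ask for a short time step, a low firing rate relative to the duration of the afterpotential, and slow learning. The recurrent strength $L$ is arbitrary. With a noise-free readout, the number of spikes per step grows in proportion to $N$, while the bound on the number of wrong spikes tends to one.

### Three feedback channels teach any asynchronous network

We now return to the fast loop and drop the third assumption, so that $W^*$ is arbitrary. Each neuron may also have its own vector $\zeta_{i,t}$ of norm at most $R$. This includes integrate-and-fire neurons that are reset to a fixed voltage.

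We place the neurons at angles $\vartheta_i=2\pi i/N$ on a ring and choose

$$e_i=(1,\cos\vartheta_i,\sin\vartheta_i,\dots,\cos s\vartheta_i,\sin s\vartheta_i)/\sqrt{s+1}.\tag{7}$$

Rule (5) cannot produce weights of rank above $d$. We therefore let a neuron learn only when feedback overrules its first proposal $S^0_{i,t}$. On the $m$-th such occasion, its weight vector changes by

$$\Delta w_i=\eta\,\lambda_m\,(S_{i,t}-S^0_{i,t})\,\zeta_{i,t}.\tag{8}$$

This rule is still local.

**Theorem 4.** **(a)** *Let $W^*$ be arbitrary. Suppose that at each step the active reference neurons form at most $s$ arcs of the ring, as is the case if at most $s$ neurons fire. With the $2s+1$ channels (7), the loop always stops and $S_t=S_t^*$ for all $t$. The number of times that neuron $i$ is overruled obeys the bounds on $A_T$ in Theorem 1(b,c), with $|w_i^*|$ in place of $\|\Theta^*\|$.*

**(b)** *If $d\le2s$ and $N>d$, then for any encoders there is a reference with at most $s$ spikes per step that no feedback signal can make the untrained network follow.*

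For $s=1$, the three outputs are a weighted spike count and the two components of a population vector. They suffice for any network size and any connectivity.

### One unobserved direction can make learning intractable

Theorems 1–3 need a readout that covers the unknown weights. Theorem 4 needs enough channels for the simultaneous spikes. Without either condition, efficient learning can be impossible even for non-local algorithms.

**Theorem 5.** *Suppose that one-way functions exist. There is a random family of references, indexed by $n$, with three neurons, delayed synapses, an aligned scalar readout, margin at least $1/2$, and $\operatorname{rank}W^*\le2$. The number of synapses, the trial length and $R\|W^*\|$ are polynomial in $n$. After polynomially many independent trials with random commands, no polynomial-time algorithm predicts the output of a new trial with probability non-negligibly above $1/2$.*

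With two suitably chosen channels, the same references are learned with polynomially many mistakes by Theorem 2.

## 3 Discussion

A low-dimensional error can teach a recurrent network all of its spikes. The number of channels that suffices is set by the rank of the unknown weights or by the number of simultaneous spikes. In neither case does it grow with the number of neurons. This is compatible with the simulations of Capone et al. [2021], whose rule can change the voltages in directions that the readout does not cover.

The mechanism is a sign argument. If the voltages of two networks differ by $e_i\cdot p$, then every missing or extra spike moves the output error toward $p$, so mistakes cannot cancel. This is the argument behind the theorem of Chow [1961] that a threshold function is determined by its low-order moments. Our loop is related to algorithms that reconstruct such functions [De et al. 2012]. The mistake bounds adapt the analysis of the perceptron and its structured version [Novikoff 1962; Collins 2002], and learning at the first error of a trial is due to Memmesheimer et al. [2014]. The new observation is that these arguments close the induction over time in a recurrent network: zero output error gives equal spikes, which keep the next voltage difference low-dimensional.

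Theorem 3 combines the monotonicity used for generalized linear models [Kakade et al. 2011] with a passivity argument from adaptive control. Theorem 4 uses the classical neighborliness of the trigonometric moment curve [Gale 1963]. Theorem 5 adapts an idea of Joshi et al. [2025], who showed that an iterated threshold unit is hard to learn when its intermediate outputs are hidden.

Our results do not cover the exact model simulated by Gilra and Gerstner, which combines dense firing with a hard reset, clipped voltages, least-squares decoders and a slow error filter. All our positive results assume that the reference is realizable with the learner's own neurons. The exact results also need a noise-free output and equal initial states. Theorem 3 removes these two requirements, but it assumes shared noise and low rates, and it leaves a residual error. Whether delayed feedback can give exact convergence for deterministic neurons in a single uninterrupted run remains open.

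## 4 Methods

### 4.1 Proof of exact following and stable learning

The proof of Theorems 1(a–c) and 2 has three steps. We relate the output error to the missing input, show that the loop finds the reference spikes, and then use a Lyapunov function for the weights.

#### The output error points toward the missing input

Fix unaided voltages $v\in[-\infty,\infty)^N$ and a target pattern $S^*$. Write $S_i(c)=\mathbf 1[v_i+e_i\cdot c\ge0]$, and let $\epsilon(c)$ be the corresponding error (3). We say that $\bar c$ *reaches* $S^*$ with margin $\gamma>0$ if $S(\bar c)=S^*$ and $|v_i+e_i\cdot\bar c|\ge\gamma$ for all $i$.

**Lemma 1.** *Suppose that $\bar c$ reaches $S^*$ with margin $\gamma$. If $S(c)\ne S^*$, then $\epsilon(c)\neq0$ and*

$$\epsilon(c)\cdot(\bar c-c)\ge\gamma\,|\epsilon(c)|.$$

*Proof.* Let $\mathcal M$ be the set of neurons with $S_i(c)\ne S_i^*$. For $i\in\mathcal M$, the voltages $v_i+e_i\cdot\bar c$ and $v_i+e_i\cdot c$ are finite and on opposite sides of threshold. Therefore $(S_i^*-S_i(c))\,e_i\cdot(\bar c-c)\ge\gamma$. Summing with weights $a_i$ gives

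$$\epsilon(c)\cdot(\bar c-c)\ge\gamma\sum_{i\in\mathcal M}a_i>0.$$

Finally, $|\epsilon(c)|\le\sum_{i\in\mathcal M}a_i$ because $|e_i|\le1$. ∎

#### The feedback loop makes the spikes follow the reference

**Lemma 2.** *Suppose that $\bar c$ reaches $S^*$ with margin $\gamma$. Then the loop (4) stops with $S(c)=S^*$ after at most $\big((|\bar c|^2+4\lambda_m^2)/(2\lambda_m\gamma)\big)^3$ rounds. After any positive number of rounds,*

$$2\,c\cdot\bar c\ge|c|^2+2\lambda_m\gamma-4\lambda_m^2.\tag{9}$$

*Proof.* By Lemma 1, round $j$ changes $|\bar c-c|^2$ by at most $-2\lambda_m\gamma j^{-2/3}+\lambda_m^2j^{-4/3}$. We have $\sum_{j\le n}j^{-2/3}\ge n^{1/3}$ and $\sum_jj^{-4/3}\le4$. After $n$ rounds, therefore,

$$0\le|\bar c-c|^2\le|\bar c|^2-2\lambda_m\gamma\,n^{1/3}+4\lambda_m^2.$$

This bounds $n$, and expanding the square gives (9). When the loop stops the error is zero, so $S(c)=S^*$ by Lemma 1. ∎

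Under rule (5), $W_t=E\Theta_t$, where $\Theta_1=0$ and $\Theta_{t+1}=\Theta_t+\eta c_t\zeta_t^\top$. Put $\Psi_t=\Theta^*-\Theta_t$.

Suppose that the two networks have emitted the same spikes before step $t$. Then $h_t=h_t^*$ and $\zeta_t=\zeta_t^*$, so the unaided voltages satisfy

$$V_t^*=v+E\,\Psi_t\zeta_t.$$

Thus $\bar c=\Psi_t\zeta_t$ reaches $S_t^*$ with margin $\gamma_t$. By Lemma 1, the step is assisted exactly when the first proposal is wrong. By Lemma 2, $S_t=S_t^*$. Induction on $t$ proves Theorem 1(a).

#### A Lyapunov function bounds the feedback and the mistakes

At an unassisted step, $c_t=0$ and the weights do not change. At the $m$-th assisted step, (9) and $\eta R^2\le\frac12$ give

$$
\begin{aligned}
\frac{\|\Psi_{t+1}\|^2-\|\Psi_t\|^2}{\eta}&=-2\,c_t\cdot\Psi_t\zeta_t+\eta|c_t|^2|\zeta_t|^2\\
&\le-\tfrac12|c_t|^2-2\lambda_m\gamma_t+4\lambda_m^2 .
\end{aligned}\tag{10}
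$$

Let $t_m$ be the time of this step. Summing (10), with $\sum_m4\lambda_m^2\le16\lambda^2$, we obtain

$$\frac{\|\Psi_{T+1}\|^2}{\eta}+\frac12\sum_{t\le T}|c_t|^2+2\sum_{m\le A_T}\lambda_m\gamma_{t_m}\le\Lambda.$$

This bounds the weights and the feedback. If $A_T>2C_T(\gamma)$, then more than $A_T/2$ terms of the last sum are at least $\lambda A_T^{-2/3}\gamma$. Hence $\lambda\gamma A_T^{1/3}\le\Lambda$, which proves (b).

For (c), the right side of (10) is at most $-\gamma^2/4$. Therefore $A_\infty\le4\|\Theta^*\|^2/(\eta\gamma^2)=8B^2/\gamma^2$.

For the lower bound, take one neuron with $e_1=1$, $h=0$ and $n=\lfloor B^2/\gamma^2\rfloor$ synapses. Give the synapses independent, equally likely weights $\pm\gamma/R$, and let $\zeta_t$ cycle through the coordinate vectors scaled by $R$. The margin is $\gamma$, and $R\|\Theta^*\|\le B$. The first $n$ outputs are independent fair bits, so any algorithm mispredicts $n/2$ of them on average.

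For Theorem 2, consider the first step of a trial with a wrong spike. The earlier spikes agree, so Lemma 1 shows that this is also the first step with a nonzero error. The update uses the value of $c$ after one round of (4). Hence (9) and (10) apply, and the same summation proves the theorem. ∎

### 4.2 Proof of convergence of the weights

We use Lévy's extension of the Borel–Cantelli lemma [Williams 1991, Section 12.15]. For events $\mathcal A_t\in\mathcal F_t$ in a filtration, almost surely, infinitely many of them occur if and only if $\sum_t\mathbb P(\mathcal A_t\mid\mathcal F_{t-1})=\infty$.

Let $\mathcal F_t$ be the history through step $t$. Fix a neuron $i$, and let $\phi_t$ be row $i$ of $W^*-W_t$. Both $\phi_t$ and $\zeta_t$ are $\mathcal F_{t-1}$-measurable and bounded by deterministic constants. Given $\mathcal F_{t-1}$, the reference voltages are independent Gaussians with bounded means and fixed variance. In particular, all margins are positive almost surely, and Theorem 1(b) gives $c_t\to0$.

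We first show that $\pi_t=\phi_t\cdot\zeta_t$ tends to zero. Fix $\delta>0$. When $|\pi_t|\ge\delta$, the voltage $V^*_{i,t}$ lies strictly between $0$ and $\pi_t/2$ with conditional probability bounded below. On this event, the unaided voltage $V^*_{i,t}-\pi_t$ is on the wrong side of threshold by at least $\delta/2$. Since the loop corrects it, $|c_t|\ge\delta/2$. This happens only finitely often. By Lévy's lemma, $|\pi_t|\ge\delta$ also happens only finitely often.

Since $\phi_{t+1}-\phi_t\to0$, it follows that $\phi_t\cdot\zeta_{t+1}\to0$. By (2), $\zeta_{t+1}$ equals an $\mathcal F_{t-1}$-measurable vector plus $\chi^2(S_t^*,U_t)$. The coordinates of $(S_t^*,U_t)$ are conditionally independent, and each takes both values with probabilities bounded below. Flipping coordinate $j$ changes $\phi_t\cdot\zeta_{t+1}$ by $\pm\chi^2\phi_{j,t}$. Consequently,

$$|\phi_t\cdot\zeta_{t+1}|\ge\chi^2|\phi_{j,t}|/2$$

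with conditional probability bounded below. A second use of Lévy's lemma shows that $|\phi_{j,t}|\ge\delta$ only finitely often. Taking all $i$, $j$ and rational $\delta>0$ proves Theorem 1(d). ∎

### 4.3 Proof for proportional feedback

Let $\mu_t$ be the fraction of neurons with $S_{i,t}\ne S^*_{i,t}$. Write $\mathbb E_t$ for expectation given the history before step $t$, and put

$$\bar\mu_t=\mathbb E_t\mu_t,\qquad \langle X\rangle=\frac1T\sum_{t=1}^T\mathbb E X_t.$$

Terms $o(1)$ vanish as $T\to\infty$. For a non-negative kernel $\omega$ with finite sum $\Omega$, the Cauchy–Schwarz inequality and $0\le\mu_t\le1$ give

$$\Big\langle\Big(\sum_{\ell\ge1}\omega_\ell\,\mu_{t-\ell}\Big)^2\Big\rangle\le\Omega^2\langle\mu^2\rangle+o(1),\tag{11}$$

whatever the initial histories.

Again $W_t=E\Theta_t$ and $\Psi_t=\Theta^*-\Theta_t$. The two networks now have different traces. Their synaptic and feedback inputs differ by $e_i\cdot p_t$, where

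$$p_t=\Psi_t\zeta_t+y_t-k\bar\epsilon_t,\qquad y_t=\Theta^*(\zeta_t^*-\zeta_t).$$

The vector $p_t$ is determined before step $t$. We bound $\langle\epsilon\cdot p\rangle$ from above using the learning rule and the feedback, and from below using the neurons. We take $c_0\le\frac12$, so that $\alpha\ge\frac12$.

#### Feedback absorbs the recurrent effect of wrong spikes

Squaring $\Psi_{t+1}=\Psi_t-\eta\epsilon_t\zeta_t^\top$ and summing over time gives

$$\langle\epsilon\cdot\Psi\zeta\rangle\le\tfrac12\eta R^2\langle|\epsilon|^2\rangle+o(1).$$

Squaring and summing the recursion for $\bar\epsilon$ gives

$$\langle\epsilon\cdot\bar\epsilon\rangle\ge\frac{1+\alpha}{2\alpha}\langle|\bar\epsilon|^2\rangle-\frac{\chi}{2\alpha}\langle|\epsilon|^2\rangle\ge\langle|\bar\epsilon|^2\rangle-\chi\langle|\epsilon|^2\rangle.$$

Put $z_t=\Theta^*(r_t^*-r_t)$, so that $y_t=\alpha y_{t-1}+\chi z_t$. We substitute $\epsilon_t=(\bar\epsilon_{t+1}-\alpha\bar\epsilon_t)/\chi$ and sum by parts:

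$$\sum_{t=1}^T\epsilon_t\cdot y_t=\sum_{t=1}^T\bar\epsilon_t\cdot\big((1+\alpha)y_{t-1}-\alpha z_t\big)+\frac{\bar\epsilon_{T+1}\cdot y_T}{\chi}.$$

The last term has bounded expectation. Both $y$ and $z$ are averages over earlier times of $\Theta^*(S_t^*-S_t,0)$, whose norm is at most $L\mu_t/q$. By (11), the vector in parentheses has mean square at most $9(L/q)^2\langle\mu^2\rangle+o(1)$. Young's inequality then gives

$$\langle\epsilon\cdot y\rangle\le k\langle|\bar\epsilon|^2\rangle+\frac{9L^2}{4kq^2}\langle\mu^2\rangle+o(1).$$

When the three estimates are combined, the terms in $\langle|\bar\epsilon|^2\rangle$ cancel. Using $\langle|\epsilon|^2\rangle\le\langle\mu^2\rangle+\sigma^2$ and the value of $k$, we find

$$\langle\epsilon\cdot p\rangle\le\delta\big(\langle\mu^2\rangle+\sigma^2\big)+o(1),\qquad\delta=\frac{\eta R^2}2+\frac{3L\sqrt\chi}{q}.\tag{12}$$

#### Wrong spikes correlate with the missing input

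Call a step *regular* if all reference voltages lie in $J=[-b-1-3L,\ b+3L]$. This holds whenever the mean recurrent trace of the reference is at most $3q$.

Since $S^*_{i,t}\le\mathbf 1[Z_{i,t}\le q]$, each recurrent trace is bounded by that of a stationary Bernoulli($q$) sequence, plus a deterministic term that vanishes as $t\to\infty$. The $N$ bounding traces are independent, lie in $[0,1]$, and have mean $q$. By the Chernoff bound, their average exceeds $2q$ with probability at most $e^{-Nq/3}$. For large $t$, this also bounds the probability that step $t$ is irregular.

Put $F=qf$ and $K=q\max(1,\sup f')$. Let $\kappa$ be $q$ times the minimum of $f'$ within distance one of $J$. Then

$$\kappa\min(|u-u'|,1)\le|F(u)-F(u')|\le K\min(|u-u'|,1),$$

where the upper bound always holds and the lower bound holds for $u\in J$. Set $G=K^2/(\kappa\varsigma)$. Then $G\ge K$, and $G/q$ depends only on $f,b,L,\varsigma$. We can therefore choose $c_0$ so that

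$$G\le\tfrac14,\qquad G\rho\le\tfrac14,\qquad G\delta\le\tfrac1{16}.\tag{13}$$

Fix a step and drop its index. We have $V_i=V_i^*-\pi_i+\Delta_i$, where $\pi_i=e_i\cdot p$ and $\Delta_i\in[-1,1]$ is the difference of the afterpotentials. Put $g_i=F(V_i^*)-F(V_i)$. Given the past, neuron $i$ is wrong with probability $|g_i|$, independently of the others. Hence

$$\mathbb E_t[\epsilon\cdot p]=\frac1N\sum_ig_i\pi_i,\qquad\bar\mu=\frac1N\sum_i|g_i|,\qquad\mathbb E_t\mu^2\le\bar\mu^2+\frac{\bar\mu}N.\tag{14}$$

Let $P_i=\min(|\pi_i|,1)$ and $g_i^0=F(V_i^*)-F(V_i^*-\pi_i)$. Then $g_i^0$ has the sign of $\pi_i$, and $|g_i-g_i^0|\le K|\Delta_i|$. At a regular step, $\kappa P_i\le|g_i^0|\le KP_i$. It follows that

$$g_i\pi_i\ge\kappa P_i^2-K|\Delta_i|P_i.\tag{15}$$

For $|\pi_i|\le1$ this is immediate. For $|\pi_i|>1\ge|\Delta_i|$, the sign of $g_i$ is that of $\pi_i$, and so $g_i\pi_i\ge|g_i|\ge\kappa-K|\Delta_i|$.

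Put $P=\min(|p|,1)$ and $\bar\Delta=N^{-1}\sum_i|\Delta_i|$. For $p\neq0$ we have $P\,|e_i\cdot p|/|p|\le P_i\le P$, and therefore $N^{-1}\sum_iP_i^2\ge\varsigma P^2$. Averaging (15) over neurons gives

$$\mathbb E_t[\epsilon\cdot p]\ge\kappa\varsigma P^2-K\bar\Delta P\ge\frac{\kappa\varsigma}2P^2-\frac G2\bar\Delta^2.$$

Also $\bar\mu\le K(P+\bar\Delta)$, so $\bar\mu^2\le2K^2(P^2+\bar\Delta^2)$. Eliminating $P$ proves, at regular steps,

$$\bar\mu^2\le4G\,\mathbb E_t[\epsilon\cdot p]+4G^2\bar\Delta^2+\tfrac12\mathbf 1[\text{irregular}].\tag{16}$$

At an irregular step, (15) holds with $\kappa=0$, so $\mathbb E_t[\epsilon\cdot p]\ge-K$. Since $\bar\mu\le K$ and $K^2+4GK\le5G^2<\frac12$, inequality (16) holds there too.

#### The two bounds limit the number of wrong spikes

If $\Delta_{i,t}\ne0$, the more recent of the two last spikes of neuron $i$ occurred in only one network. If that spike was $\ell$ steps ago, then $|\Delta_{i,t}|\le\varrho(\ell)$. Thus $\bar\Delta_t\le\sum_\ell\varrho(\ell)\mu_{t-\ell}$, and (11) gives $\langle\bar\Delta^2\rangle\le\rho^2\langle\mu^2\rangle+o(1)$.

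Put $X=\langle\bar\mu^2\rangle^{1/2}$. Averaging (16) and using (12) and (13), we obtain

$$X^2\le\tfrac12\big(\langle\mu^2\rangle+\sigma^2+e^{-Nq/3}\big)+o(1).$$

By (14), $\langle\mu^2\rangle\le X^2+X/N$. Therefore $X^2\le X/N+\sigma^2+e^{-Nq/3}+o(1)$, and

$$\langle\mu\rangle\le X\le1/N+\sigma+e^{-Nq/6}+o(1).$$

Multiplying by $N$ proves Theorem 3. ∎

### 4.4 Proof for arbitrary connectivity

Suppose that the active reference neurons form $r$ maximal arcs, where $1\le r\le s$, and that some neuron is silent. Let $\psi_1,\dots,\psi_{2r}$ be the midpoints between adjacent neurons in different states. The function

$$\Gamma(\vartheta)=\pm\prod_{l=1}^{2r}\sin\frac{\vartheta-\psi_l}{2}$$

is a trigonometric polynomial of degree $r$, since each pair of factors has degree one. It changes sign exactly at the $\psi_l$. With the appropriate overall sign, it is positive at all active neurons and negative at all others. If all or none of the neurons are active, we take $\Gamma=1$ or $\Gamma=-1$, respectively.

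By (7), $\Gamma(\vartheta_i)=e_i\cdot c'$ for some $c'$. Suppose that the earlier spikes of the two networks agree. A neuron with $v_i=-\infty$ is then silent in the reference too. A large positive multiple of $c'$ therefore reaches $S_t^*$ with margin one, whatever the current weights. Lemma 2 and induction give $S_t=S_t^*$ for all $t$.

Now fix a neuron $i$. Rule (8) is rule (5) for a network of one neuron with $d=1$ and encoder $1$, after one round of (4). Inequality (10) therefore holds with $w_i^*-w_i$ in place of $\Psi$. The summation in Section 4.1 proves (a).

For (b), the first $d+1\le2s+1$ encoders are linearly dependent. Choose $\beta\ne0$, supported on them, with $\sum_i\beta_ie_i=0$. After a change of sign if necessary, the set $\mathcal P=\{i:\beta_i>0\}$ has at most $s$ elements. Take $h_i=-\beta_i$, one constant trace, and reference weights for which exactly the neurons in $\mathcal P$ fire.

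If the untrained network produced this pattern, we would have $\beta_iV_i\ge0$ for all $i$. But for every $c$,

$$\sum_i\beta_iV_i=\sum_i\beta_i(-\beta_i+e_i\cdot c)=-|\beta|^2<0.$$

This proves Theorem 4. ∎

### 4.5 Proof of intractability

If one-way functions exist, then so do pseudorandom functions [Goldreich et al. 1986; Håstad et al. 1999]. These are keyed functions $\{0,1\}^n\to\{0,1\}$ with circuits of polynomial size such that, for a random key, no polynomial-time algorithm with oracle access distinguishes the function from a uniformly random one with non-negligible advantage. In particular, no such algorithm predicts the value at a new random argument with non-negligible advantage.

Write the circuit with NAND gates of one or two distinct inputs. Order its $Q$ nodes topologically, with the $n$ inputs first and the output last. Pad it so that $Q$ does not depend on the key. Assign to node $g$ the time

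$$t_g=g+2Qg^2.$$

The differences $t_g-t_{g'}$ with $g>g'$ are all distinct. Indeed, division by $2Q$ yields $g-g'$ and $g^2-g'^2$, which determine $g$ and $g'$.

Take three neurons with $h_i\equiv-\frac12$, encoders $1,1,-1$, and $a_i=1$. The vector $\zeta_t$ lists all recurrent and command spikes at delays $1,\dots,t_Q+1$. A trial starts from silence and ends at time $t_Q+1$. At time $0$, a start line fires and $n$ command lines carry a uniformly random argument.

Neurons 2 and 3 have identical incoming weights, which are zero except for the following:

- For an input node $g$, command line $g$ has weight $1$ at delay $t_g$.
- For a gate $g$, the start line has a weight at delay $t_g$ equal to the number of inputs of $g$.
- For each wire from $g'$ to $g$, neuron 2 has weight $-1$ at delay $t_g-t_{g'}$.

These neurons receive positive input only at the times $t_g$, so they are silent at all other times. Because the differences are distinct, a spike at $t_{g'}$ affects time $t_g$ only if there is a wire from $g'$ to $g$. By induction, the spike at time $t_g$ equals the value of node $g$.

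Neuron 1 has weight $1$ from neuron 2 at delay $1$, and weight $-1$ from the start line at delays $1,\dots,t_Q$. It can fire only at time $t_Q+1$, and does so exactly when the circuit outputs $1$.

All weights are integers of magnitude at most two. Hence the margin is at least $\frac12$ and $R\|W^*\|$ is polynomial in $n$. Two rows of $W^*$ are equal, so its rank is at most two. With the encoders $(1,0),(0,1),(0,1)$, the third assumption would hold and Theorem 2 would apply.

With the scalar readout, the output is $S_1^*+S_2^*-S_3^*=S_1^*$. A trial therefore reveals only a random argument and the value of the pseudorandom function at that argument. Predicting a new trial would predict this function, which proves Theorem 5. ∎
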